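# Extreme points of nonstationary infinite-horizon Markov decision processes with infinitely many constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The extreme points of the linear program of a nonstationary Markov decision process (MDP) are known when the number of side constraints is finite. We study countably many side constraints, such as a budget in every period, on Borel state and action spaces. The support of a policy and its binding constraints then no longer determine whether it is extreme. We prove that a feasible policy with finitely many randomizations in each period is an extreme point if and only if it is *asymptotically basic*: it has a sequence of finite bases whose weighted inverses vanish row by row. An analogous characterization holds for every countably infinite linear program in standard form with finitely many nonzeros in each row.

When finitely many constraints expire in each period and finitely many never expire, we also bound the number of randomizations of an extreme point in any collection of time windows. If, moreover, there are $S$ states, finitely many actions, and each expiring constraint concerns one period, then these bounds describe exactly which counts can occur. In that case the bases need at most $S-1$ rows besides those of binding constraints. For finitely many constraints we recover the known characterization.

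## 1 Introduction

Many requirements placed on a Markov decision process (MDP) are renewed as time passes. A maintenance agency has a budget and a quality standard for each year. An emitter may face a cap on cumulative emissions at every date. Linear programming relaxations of restless bandits limit the expected use of a resource in each period [10]. Over an infinite horizon, such requirements form an infinite family of side constraints. With finite state and action spaces the resulting problem is a *countably infinite linear program* (CILP), and under the usual summability conditions its minimum is attained at an extreme point. In this paper we characterize these extreme points.

The case of $K<\infty$ constraints is well understood. Lee, Epelman, Romeijn and Smith [14] treated discounted nonstationary MDPs with finite state and action spaces. They proved that an extreme point uses $M\le K$ more actions than a deterministic policy and makes at least $M$ constraints binding. They completed this to a necessary and sufficient condition, stated in a polyhedron of mixtures of deterministic policies. Optimal policies with at most $K$ randomizations had been obtained for countable state spaces in [8], and their splitting into deterministic policies is studied in [7]. Finite mixtures on Borel spaces, which are related to Dubins' theorem [5], are treated in [6, 16]. The strongest result we know is due to López-Caro, Jonsson and Calvo-Fullana [15]. For nonstationary Borel models with finitely many constraints, they showed that an extreme point randomizes only at finitely many atoms, and they characterized extreme points by a full column rank condition.

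With infinitely many constraints these descriptions fail. An extreme point need not be even a countable mixture of deterministic policies (Example 1). Two feasible policies can use the same actions and bind the same constraints although only one is extreme (Example 2). The second phenomenon is an instance of the gap between extreme points and basic solutions in infinite linear programs. Ghate and Smith [11] and Smith and Ryan [17] close this gap under regularity conditions that keep positive variables or slacks away from zero. Extreme points of finite projections approximate those of a compact feasible region [3]. There are also functional-analytic criteria, in terms of density in $L^1$ [4], of directions that are bounded relative to the slacks [2], and of injectivity on a minimal face [13]. These criteria do not produce bases.

Our main result, Theorem 6.2, gives a characterization by finite bases without any lower bound on flows or slacks. It applies to any countable family of constraints and any feasible policy with finitely many randomizations in each period. In particular, it applies to every feasible policy when the state and action spaces are finite. Such a policy is extreme if and only if there are bases $B_N$ for the first $N$ periods such that each row of $B_N^{-1}$, weighted by flows and slacks, tends to zero. The main step is a pivoting argument that finds one basis serving many coordinates at once. It also characterizes the extreme points of all standard form CILPs whose rows have finite support (Corollary 5.4).

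We obtain more when finitely many constraints expire in each period and finitely many never expire. The number of rows of $B_N$ not supplied by binding constraints is then at most a quantity that we call the *width*. The width is zero for finitely many constraints, where the rank test of [15] reappears. It is at most $S-1$ for per-period constraints on $S$ states. The width also enters a family of inequalities between the numbers of randomizations and of binding constraints (Theorem 4.1). These extend the necessary conditions of [14], and they resemble the counts known for bases of finite staircase programs [9]. For per-period constraints we show that there are no further restrictions on these numbers (Theorem 4.3).

## 2 Problem Formulation

In period $n\in\mathbb N=\{1,2,\dots\}$ the state and the action lie in standard Borel spaces $\mathcal S_n$ and $\mathcal A_n$. The admissible pairs form a Borel set $\mathcal X_n\subset\mathcal S_n\times\mathcal A_n$ that contains the graph of a Borel map. The initial distribution is $\beta$, and the next state has distribution $p_n(\cdot|s,a)$. For a finite signed measure $\nu$ on $\mathcal X_n$, let $\hat\nu$ be its marginal on $\mathcal S_n$, and let $\nu p_n=\int p_n(\cdot|s,a)\,\nu(ds,da)$. A *flow* is a sequence $x=(x_n)$ of nonnegative measures on the sets $\mathcal X_n$ such that

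$$\hat x_1=\beta,\qquad \hat x_{n+1}=x_np_n\quad\text{for } n\in\mathbb N. \tag{1}$$

The state-action distributions of any policy form a flow. Conversely, the disintegration $x_n(ds,da)=\hat x_n(ds)\pi_n(da|s)$ gives a Markov policy $\pi$ with flow $x$. We identify the two.

Let $J$ be a countable set of constraints, and let $c_n$ and $d^j_n$, $j\in J$, be real Borel functions on $\mathcal X_n$. Any discount factors are included in these costs. Put $D^j(x)=\sum_n\int d_n^j\,dx_n$, and define the feasible region

$$\mathcal P=\Big\{x \text{ a flow}\ \Big|\ \sum_n\int|d^j_n|\,dx_n<\infty\ \text{ and }\ D^j(x)\le V_j\ \text{ for all } j\in J\Big\}.$$

The optimization problem is

$$(P)\qquad \min_{x\in\mathcal P}\ \sum_n\int c_n\,dx_n .$$

The objective plays a role only in Corollary 4.2 and Theorem 4.3, where it converges absolutely. The *slack* of constraint $j$ at $x$ is $t_j=V_j-D^j(x)$, and $j$ is *binding* if $t_j=0$.

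We fix for each constraint a *deadline* $\tau(j)\in\mathbb N\cup\{\infty\}$ such that $d_n^j=0$ for $n>\tau(j)$. The choice $\tau(j)=\infty$ is always allowed. A constraint is *dated* if its deadline is finite, and *global* otherwise. For $n\in\mathbb N\cup\{\infty\}$, let $K_n(x)$ be the number of binding constraints with deadline $n$. The following assumption is in force only where we say so.

**Assumption 1** *For each $n\in\mathbb N\cup\{\infty\}$, only finitely many constraints have deadline $n$.*

A *per-period model* has finite state and action spaces, satisfies Assumption 1, and has $d^j_n=0$ for $n\ne\tau(j)$ whenever $j$ is dated. It may also have global constraints. The model of [14] is the per-period model with no dated constraints.

**Definition 2.1** *Suppose that $\pi_n(\cdot|s)$ is a point mass for $\hat x_n$-almost every $s$ outside a finite set of states, and that each state of this set has positive probability and uses finitely many actions. The number of randomizations $M_n(x)$ is the sum, over this set, of the number of actions used minus one. If there is no such set, $M_n(x)=\infty$.*

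We omit the argument $x$ when it is clear.

## 3 Perturbing Randomized Policies

The analysis in [14] splits a policy into finitely many other policies, and its final criterion uses deterministic ones. The following example shows why we proceed differently.

**Example 1** Take two states and the actions "stay" and "switch", and start in a fixed state. Divide time into phases, with $k$ periods in phase $k$. In each period of phase $k$, require the total flow on "switch" to be at most $1/k$. Let $x$ move mass $1/k$ in each such period out of the state that held all the mass when the phase began, and move nothing back.

If $x\pm h\in\mathcal P$, then $h$ vanishes on unused pairs. It vanishes on the one switching pair used in each period, because the constraint binds. By (1), $h=0$, so $x$ is extreme. The flow of a deterministic policy is a single path. If $x$ dominates $\lambda>0$ times this flow, then the path switches in every phase, so $\lambda\le1/k$ for all $k$. Hence $x$ is not a finite or countable mixture of deterministic policies.

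We work instead with perturbations that reroute flow in one period and follow the given policy afterwards. Such perturbations appear in [12, 14], and on Borel spaces in [15]. Throughout this section, $x\in\mathcal P$ is fixed and $\pi$ is its Markov policy.

### 3.1 Perturbations and width

For a finite signed measure $\nu$ on $\mathcal X_n$, put

$$\Phi_n\nu(ds,da)=(\nu p_n)(ds)\,\pi_{n+1}(da|s).$$

This map is positive and linear, and $\Phi_nx_n=x_{n+1}$. Therefore

$$|\nu|\le Cx_n\quad\Longrightarrow\quad|\Phi_n\nu|\le Cx_{n+1}. \tag{2}$$

Let $R_n$ be the space of signed measures $\nu$ on $\mathcal X_n$ with $\hat\nu=0$ and $|\nu|\le Cx_n$ for some $C$. For $\eta=(\eta_n)\in\prod_nR_n$, define $h=h(\eta)$ by

$$h_1=\eta_1,\qquad h_{n+1}=\Phi_nh_n+\eta_{n+1}. \tag{3}$$

**Lemma 3.1** (cf. [15]) *$\dim R_n=M_n$, where both sides may be infinite.*

**Proof:** Taking densities identifies $R_n$ with the bounded functions $\varphi$, modulo $x_n$-null sets, such that $\int\varphi(s,a)\pi_n(da|s)=0$ almost everywhere. Such a function vanishes almost everywhere over the states where $\pi_n$ is a point mass. This gives the equality when $M_n<\infty$.

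Now suppose that $\dim R_n<\infty$. Take a Borel injection $\iota:\mathcal A_n\to[0,1]$, and put $\varphi(s,a)=\iota(a)-\int\iota\,d\pi_n(\cdot|s)$. The states where $\pi_n$ is not a point mass form the Borel set $U=\{s\mid\int\varphi^2\,d\pi_n(\cdot|s)>0\}$. The restrictions of $\varphi$ to disjoint nonnull subsets of $U$ are linearly independent, so the number of such subsets is bounded. On a standard Borel space, this forces the restriction of $\hat x_n$ to $U$ to be concentrated on finitely many points. At each of these points, $k$ disjoint sets of actions with positive probability give $k-1$ independent elements of $R_n$. Hence finitely many actions are used there, and $M_n<\infty$. □

**Lemma 3.2** *The flow $x$ is not extreme if and only if some nonzero $\eta\in\prod_nR_n$ satisfies*

$$|h_n(\eta)|\le x_n\ \text{ for all } n,\qquad |D^j(h(\eta))|\le t_j\ \text{ for all } j. \tag{4}$$

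**Proof:** We have $x\pm h\in\mathcal P$ if and only if $\hat h_1=0$, $\hat h_{n+1}=h_np_n$ for all $n$, and $h$ satisfies the inequalities in (4). The integrability required in $\mathcal P$ follows from $0\le x\pm h\le2x$. Every $h(\eta)$ satisfies the balance equations. Conversely, if $x\pm h\in\mathcal P$, then $\eta_1=h_1$ and $\eta_{n+1}=h_{n+1}-\Phi_nh_n$ belong to $R_1$ and $R_{n+1}$ by (2), and $h=h(\eta)$. Finally, $h(\eta)=0$ if and only if $\eta=0$. □

Write $D^j[\eta]=D^j(h(\eta))$. If $\eta$ has finitely many nonzero terms, then $|h(\eta)|\le Cx$ for some $C$ by (2), so $D^j[\eta]$ is defined. If $j$ is dated, $D^j[\eta]$ is defined for every $\eta$ and depends only on $\eta_1,\dots,\eta_{\tau(j)}$.

**Lemma 3.3** *Let $x$ be extreme, and let $\eta$ have finitely many nonzero terms. If $D^j[\eta]=0$ for every binding $j$ and for all but finitely many $j\in J$, then $\eta=0$.*

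**Proof:** A sufficiently small positive multiple of $\eta$ satisfies (4). □

The next quantity measures how much the first $n$ periods can affect the dated constraints that expire later.

**Definition 3.4** *The width $w_n(x)$ is the dimension of the span of the functionals $D^j[\cdot]$ with $n<\tau(j)<\infty$, restricted to $R_1\oplus\dots\oplus R_n$.*

**Lemma 3.5** *Suppose that the measures $p_n(\cdot|s,a)$, $(s,a)\in\mathcal X_n$, span a space of finite dimension $r$. Suppose also that the tuples $(d_1^j,\dots,d_n^j)$, $n<\tau(j)<\infty$, span a space of finite dimension $q$. Then $w_n(x)\le r-1+q$.*

**Proof:** Choose a basis $\nu_1,\dots,\nu_r$ of the first space, and Borel sets $U_1,\dots,U_r$ for which the matrix $(\nu_i(U_k))$ is nonsingular. Evaluation on these sets shows that the coordinates of $p_n(\cdot|s,a)$ are bounded Borel functions. Hence, for $\eta\in R_1\oplus\dots\oplus R_n$ and $h=h(\eta)$, the measure $h_np_n$ lies in the first space. Its total mass is zero, so $r-1$ linear conditions on $\eta$ make it vanish. Then $h_m=0$ for all $m>n$. A further $q$ conditions make $\sum_{m\le n}\int d_m^j\,dh_m$ vanish whenever $n<\tau(j)<\infty$. Thus the common kernel of the functionals in Definition 3.4 has codimension at most $r-1+q$. □

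In a per-period model we obtain $w_n\le|\mathcal S_{n+1}|-1$. Adding $q$ cost streams whose cumulative sums are constrained at every date raises this bound by $q$. If $J$ is finite, we may declare every constraint global, and then $w_n=0$ for arbitrary transition laws.

### 3.2 Reduction to countably many inequalities

Suppose now that $M_n<\infty$ for every $n$. Call $(n,s,a)$ a *mixed triple* if $x_n(s,a)>0$ and more than one action is used at $s$ in period $n$. At each such $(n,s)$, choose one of the used actions as a reference action $a_0$. Let $E$ be the set of mixed triples with $a\ne a_0$, and let $E_N$ consist of those with $n\le N$. Then $|E_N|=M_1+\dots+M_N$.

For $e=(n,s,a)\in E$, put $\eta^e=\delta_{(s,a)}-\delta_{(s,a_0)}$. The measures $\eta^e$ of period $n$ form a basis of $R_n$. We therefore identify $\eta$ with its coordinate vector $\theta\in\mathbb R^E$. The coefficient of $\theta_e$ in $D^j[\theta]$ is the difference between the expected $d^j$-costs-to-go of $a$ and $a_0$ under $\pi$. Let $\theta^{(n)}$ be obtained from $\theta$ by setting the coordinates outside $E_n$ to zero, and let

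$$\omega_n^j=\sum_{m>n}\int|d_m^j|\,dx_m .$$

We associate with $x$ a countable family of linear functionals $g_i$ of $\theta$, called *rows*. Each has a *margin* $\varepsilon_i\ge0$ and a *period*.

| Type | Index $i$ | Row $g_i(\theta)$ | Margin $\varepsilon_i$ | Period |
|---|---|---|---|---|
| (i) | mixed triple $(n,s,a)$ | $h_n(\theta)(s,a)$ | $x_n(s,a)$ | $n$ |
| (ii) | dated constraint $j$ | $D^j[\theta]$ | $t_j$ | $\tau(j)$ |
| (iii) | $(j,n)$ with $j$ global, $n\in\mathbb N$ | $D^j[\theta^{(n)}]$ | $t_j+2\omega_n^j$ | $n$ |

A row of period at most $N$ involves only the coordinates in $E_N$. By (3), the row of $e\in E$ equals $\theta_e$ plus a combination of coordinates from earlier periods. Hence the rows of type (i) indexed by $E_N$ span all linear functionals on $\mathbb R^{E_N}$.

**Lemma 3.6** *Suppose that $M_n<\infty$ for every $n$. Then $x$ is extreme if and only if $\theta=0$ is the only solution in $\mathbb R^E$ of*

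$$|g_i(\theta)|\le\varepsilon_i\quad\text{for all rows } i. \tag{5}$$

**Proof:** We show that (4) and (5) are equivalent. Put $h=h(\theta)$. The condition $|h|\le x$ implies the inequalities of type (i). The converse follows by induction on $n$. Indeed, off the mixed pairs of period $n$, the measure $h_n$ equals $\Phi_{n-1}h_{n-1}$ (or zero, if $n=1$), and (2) applies.

Assume then that $|h|\le x$. For dated constraints, (4) and (5) say the same thing. The sequence $h(\theta^{(n)})$ agrees with $h$ through period $n$, and by (2) it is bounded by $x$ in absolute value afterwards. So for global $j$,

$$\big|D^j(h)-D^j[\theta^{(n)}]\big|\le2\omega^j_n .$$

Thus $|D^j(h)|\le t_j$ implies the inequalities of type (iii). Conversely, these give $|D^j(h)|\le t_j+4\omega_n^j$ for all $n$, and $\omega_n^j\to0$. □

## 4 Sharp Necessary Conditions for an Extreme Point

With finitely many constraints, an extreme point has at most as many randomizations as binding constraints. The next theorem is a version of this fact for time windows. Each window has its own dated constraints and its own allowance given by the width. The global constraints are shared among all the windows.

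**Theorem 4.1** *Let Assumption 1 hold, and let $x$ be an extreme point of $\mathcal P$. If $I_1,\dots,I_q$ are disjoint finite intervals of periods with last elements $n_1,\dots,n_q$, then*

$$\sum_{l=1}^q\sum_{n\in I_l}M_n\ \le\ K_\infty+\sum_{l=1}^q\Big(w_{n_l}+\sum_{n\in I_l}K_n\Big). \tag{6}$$

**Proof:** We may assume that the right-hand side is finite. Consider $\eta=\eta^1+\dots+\eta^q$ with $\eta^l\in\bigoplus_{n\in I_l}R_n$. By Lemma 3.1, the dimension of the space of such $\eta$ is the left-hand side of (6). Impose the following conditions:

- $D^j[\eta^l]=0$ for each $l$ and each binding $j$ with $\tau(j)\in I_l$;
- $D^j[\eta^l]=0$ for each $l$ and each $j$ with $n_l<\tau(j)<\infty$;
- $D^j[\eta]=0$ for each binding global $j$.

Their rank is at most the right-hand side of (6). If $\tau(j)$ precedes $I_l$, then $D^j[\eta^l]=0$ automatically. So the conditions give $D^j[\eta]=0$ for every binding $j$, and for every dated $j$ with $\tau(j)>\max_l n_l$. By Assumption 1 only finitely many constraints remain, and Lemma 3.3 gives $\eta=0$. Hence the dimension does not exceed the rank. □

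If all constraints are global, (6) reads $\sum_nM_n\le K_\infty$. This is the content of Theorems 5.1 and 5.3 of the report [14], and of the corresponding bound in [15].

**Corollary 4.2** *Consider a feasible per-period model with $S$ states, $K$ global constraints, and at most $L$ dated constraints in each period. Suppose that $\sum_n\max|c_n|<\infty$ and $\sum_n\max|d_n^j|<\infty$ for each $j$. Then some optimal Markov policy satisfies (6) with $w_n$ replaced by $S-1$. In particular, it has at most $L\ell+K+S-1$ randomizations in any $\ell$ consecutive periods, for every $\ell$.*

**Proof:** The flows form a compact convex set in the product topology. The objective and all $D^j$ are continuous on it, by uniform convergence. By Bauer's principle [1], a continuous affine function on the nonempty compact convex set $\mathcal P$ attains its minimum at an extreme point. Apply Theorem 4.1 and Lemma 3.5. □

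We next show that, in per-period models, nothing beyond (6) can be said about these counts.

**Theorem 4.3** *Let $m_n,k_n,b_n$, $n\in\mathbb N$, and $k_\infty$ be nonnegative integers. Suppose that (6) holds for every family of disjoint finite intervals when these numbers replace $M_n,K_n,w_n$ and $K_\infty$. Then there is a per-period model with deterministic transitions and $|\mathcal S_{n+1}|=b_n+1$ for all $n$ whose unique optimal solution is an extreme point with*

$$M_n=m_n\ \text{ and }\ K_n=k_n\ \text{ for all } n\in\mathbb N,\qquad K_\infty=k_\infty .$$

**Proof:** Consider a queue that is initially empty. In period $n$, first $m_n$ customers arrive. Then as many customers as possible, up to $k_n$, are served and leave. Finally, if more than $b_n$ remain, the excess customers are dismissed.

We claim that at most $k_\infty$ customers are ever dismissed. Call period $n$ idle if fewer than $k_n$ customers are served in it. An idle period has no dismissals and ends with an empty queue. Fix $N$, and divide the nonidle periods up to $N$ into maximal runs. Each run starts with an empty queue. Discard the runs with no dismissals, and cut each other run after its last period with a dismissal. A resulting interval $I$ with last element $n$ ends with exactly $b_n$ customers waiting. It therefore contains $\sum_{n'\in I}(m_{n'}-k_{n'})-b_n$ dismissals. Summing over these intervals and using the hypothesis proves the claim.

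Number the customers $i=1,2,\dots$, and let $n(i)$ be the arrival period of $i$. Put $\mathcal S_1=\{0\}$ and $\mathcal S_{n+1}=\{0,1,\dots,b_n\}$. Give each customer who is waiting at the end of period $n$ a separate nonzero state in period $n+1$. State $0$ has an action $0$, and an action $i$ for each customer $i$ arriving in that period. Every other state has one action.

The *pair of customer $i$* is $(0,i)$ in period $n(i)$. In each later period in which $i$ is present, it is the pair at the state of $i$. This pair leads to the next state of $i$ if $i$ is still waiting at the end of the period, and to state $0$ otherwise. All other pairs lead to state $0$. A flow is determined by the numbers $z_i=x_{n(i)}(0,i)$, and the pair of $i$ carries flow $z_i$ in every period in which $i$ is present.

Put $z_i^*=2^{-i-1}$ and impose the following constraints.

- If $i$ is served in period $n$, impose $z_i\le z^*_i$ as a constraint on the pair of $i$ in period $n$, with deadline $n$.
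- If $i$ is dismissed, impose $z_i\le z_i^*$ as a global constraint.
- If $i$ waits forever, impose $z_i\le z_i^*+1/n$ on the pair of $i$ in each period $n\ge n(i)$, with deadline $n$.

Add constraints $0\le0$ to bring the number of constraints of the first kind in period $n$ up to $k_n$, and the number of global constraints up to $k_\infty$. This is a per-period model.

Since $\sum_iz_i^*\le1/2$, every $z$ with $0\le z\le z^*$ defines a flow, and this flow has $x_n(0,0)\ge1/2$. Thus $\mathcal P$ is affinely isomorphic to the box $\prod_i[0,z_i^*]$. Let $c_n$ be zero on the pairs of arriving customers and $2^{-n}$ elsewhere. The objective is $1-\sum_i2^{-n(i)}z_i$, and its unique minimizer is the vertex $z^*$. This vertex has the required counts. □

For example, take $b_n=S-1$ for all $n$, $m_1=S-1$, and all other numbers zero. The unique optimal policy then has $S-1$ randomizations, although no constraint is binding.

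## 5 Choosing a Common Basis

This section does not involve MDPs. Let $(g_i)$ be a family of vectors in a real vector space $W$, with weights $\varepsilon_i\ge0$. A finitely supported vector $y$ *represents* $f\in W$ if $\sum_iy_ig_i=f$. Its *cost* is $\|y\|=\sum_i\varepsilon_i|y_i|$. We call $f$ *negligible* if it has representations of arbitrarily small cost. The first lemma is the duality argument behind Douglas' criterion [4].

**Lemma 5.1** *Suppose that the $g_i$ span $W$. Every vector of $W$ is negligible if and only if zero is the only linear functional $\theta$ on $W$ with $|\theta(g_i)|\le\varepsilon_i$ for all $i$.*

**Proof:** Let $\gamma(f)$ be the infimum of the costs of the representations of $f$. This is a seminorm, and the inequalities on $\theta$ are equivalent to $|\theta|\le\gamma$. If $\gamma=0$, they force $\theta=0$. If $\gamma(f)>0$, the Hahn–Banach theorem gives a $\theta$ with $|\theta|\le\gamma$ and $\theta(f)=\gamma(f)$. □

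Different negligible vectors may have their cheap representations on different independent sets, whose union is dependent. We need a single independent set. The next lemma removes one dependency. It barely increases the cost of one chosen representation, and it increases the cost of the others by a controlled factor.

**Lemma 5.2** *Let $0<\sigma\le1/4$, let $(g_i)_{i\in T}$ be a finite linearly dependent family, and let $y^0,\dots,y^m$ be supported on $T$. Then there are an index $i\in T$, with $g_i$ in the span of the remaining members, and vectors $\tilde y^0,\dots,\tilde y^m$ supported on $T\setminus\{i\}$, such that $\tilde y^k$ represents the same vector as $y^k$ and*

$$\|\tilde y^0\|\le(1+8\sigma)\|y^0\|,\qquad \sum_{k=1}^m\|\tilde y^k\|\le\Big(1+\frac1\sigma\Big)\sum_{k=1}^m\|y^k\|.$$

**Proof:** Take $\lambda\ne0$ supported on $T$ with $\sum_i\lambda_ig_i=0$. We will choose $i$ with $\lambda_i\neq0$ and put

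$$\tilde y^k=y^k-(y_i^k/\lambda_i)\lambda .$$

If $\|\lambda\|=0$, no cost changes and any such $i$ will do. Otherwise normalize $\|\lambda\|=1$. The numbers $\mu_i=\varepsilon_i|\lambda_i|$ form a probability distribution $\mu$. On its support put $u_i=y_i^0/\lambda_i$. Replacing $\lambda$ by $-\lambda$ if necessary, we may assume that $\mu\{u<0\}\le1/2$.

Let $u^*\ge0$ be the smallest number with $\mu\{0\le u\le u^*\}\ge\sigma$. Then $\mu\{u<u^*\}\le1/2+\sigma$, and consequently

$$\|y^0\|\ge u^*\mu\{u\ge u^*\}\ge u^*/4 .$$

For $0\le v\le u^*$ we have

$$\begin{aligned}\|y^0-v\lambda\|-\|y^0\|&=\sum_{i:\,\mu_i>0}\mu_i\big(|u_i-v|-|u_i|\big)\\&\le v\big(\mu\{u<u^*\}-\mu\{u\ge u^*\}\big)\le2\sigma v\le8\sigma\|y^0\|.\end{aligned}$$

So every index in $F=\{i\mid \mu_i>0,\ 0\le u_i\le u^*\}$ gives the first inequality. Moreover, $\mu(F)\ge\sigma$ and

$$\sum_{i\in F}\mu_i\sum_{k=1}^m|y_i^k/\lambda_i|\le\sum_{k=1}^m\|y^k\| .$$

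Hence some $i\in F$ satisfies $\sum_{k\ge1}|y_i^k/\lambda_i|\le\sigma^{-1}\sum_{k\ge1}\|y^k\|$. The triangle inequality gives the second inequality for this $i$. □

**Theorem 5.3** *Let $f_1,\dots,f_m$ be negligible, and let $\delta>0$. There is a finite set $T$ such that $(g_i)_{i\in T}$ is linearly independent and $f_1,\dots,f_m$ have representations supported on $T$ with total cost at most $\delta$.*

**Proof:** We use induction on $m$, for all $\delta$ at once. For $m=0$ take $T=\emptyset$. For the inductive step, first choose a representation $y^0$ of $f_{m+1}$ with $\|y^0\|\le\delta/16$. Let $T_0$ be its support and put $k=\max\{1,|T_0|\}$. Only then apply the induction hypothesis to $f_1,\dots,f_m$, obtaining an independent set $T_1$ and representations of total cost at most

$$\frac{\delta}{2(1+4k)^k}.$$

The linear dependencies on $T_0\cup T_1$ form a space of dimension at most $k$. Each application of Lemma 5.2 with $\sigma=1/(4k)$ lowers this dimension by one. After at most $k$ applications the remaining set is independent. The cost of $f_{m+1}$ has been multiplied by at most $(1+2/k)^k<8$, and the total cost of the others by at most $(1+4k)^k$. Each of the two is now at most $\delta/2$. □

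Before returning to MDPs, we record the consequence for general CILPs. It requires no compactness and no lower bound on the positive variables.

**Corollary 5.4** *Let $A$ have countably many rows and columns, with finitely many nonzeros in each row. A point $x$ of $\{x\mid Ax=b,\ x\ge0\}$ is extreme if and only if there are finite nonsingular square submatrices $A[I_m,C_m]$, $m\in\mathbb N$, with the following property. Each $e$ with $x_e>0$ belongs to $C_m$ for all large $m$, and*

$$\lim_{m\to\infty}\sum_{k\notin C_m}|\bar a^m_{ek}|\,x_k=0,\qquad\text{where } \bar a^m=A[I_m,C_m]^{-1}A[I_m,\cdot\,]. \tag{7}$$

**Proof:** Let $W$ be the space of finitely supported row vectors. Take the family consisting of the rows $A_i$, with weight zero, and the unit vectors $\mathbf 1_k$, with weight $x_k$. The points $x\pm h$ are feasible exactly when $Ah=0$ and $|h|\le x$. By Lemma 5.1, $x$ is extreme if and only if every $\mathbf 1_e$ is negligible. This is automatic when $x_e=0$. If $A[I,C]$ is nonsingular, $\bar a=A[I,C]^{-1}A[I,\cdot\,]$ and $e\in C$, then

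$$\mathbf 1_e=\sum_{i\in I}(A[I,C]^{-1})_{ei}A_i-\sum_{k\notin C}\bar a_{ek}\mathbf 1_k . \tag{8}$$

The cost of this representation is the sum in (7). This proves sufficiency.

Conversely, let $x$ be extreme. Take a finite subset $F$ of its support and $0<\delta<\min_{e\in F}x_e$. Apply Theorem 5.3 to the vectors $\mathbf 1_e$, $e\in F$. Complete the resulting independent family by unit vectors to a basis of $\mathbb R^\Lambda$, for a sufficiently large finite set $\Lambda$ of columns. Let $I$ index the rows of $A$ in this basis, and let $C$ consist of the columns in $\Lambda$ whose unit vectors are not in it. Then $A[I,C]$ is square and nonsingular.

If some $e\in F$ were outside $C$, the unique representation of $\mathbf 1_e$ in this basis would cost $x_e>\delta$. Hence $F\subset C$. By uniqueness, the representations (8) cost at most $\delta$. Let $F$ increase to the support of $x$ and $\delta$ decrease to zero. □

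The basic solution associated with $A[I_m,C_m]$ has $e$th coordinate $x_e+\sum_{k\notin C_m}\bar a^m_{ek}x_k$. Thus (7) says that the basic solutions converge to $x$ on its support, and that they do so without relying on cancellation among the nonbasic terms.

## 6 A Necessary and Sufficient Condition for an Extreme Point

Let $x\in\mathcal P$ have $M_n<\infty$ for all $n$, and consider the rows of Section 3.2.

**Definition 6.1** *A basis of horizon $N$ is a set $B$ of $|E_N|$ linearly independent rows of period at most $N$. We also write $B$ for its square coefficient matrix, whose columns are indexed by $E_N$. The residual of $B$ at $e\in E_N$ is*

$$\rho_e(B)=\sum_{i\in B}|(B^{-1})_{ei}|\,\varepsilon_i .$$

*The defect of $B$ is $|E_N|$ minus the number of distinct binding constraints that contribute a row to $B$. The flow $x$ is asymptotically basic if there are bases $B_N$ of horizon $N$, $N\in\mathbb N$, such that $\rho_e(B_N)\to0$ for every $e\in E$.*

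The empty set counts as a basis when $E_N=\emptyset$. We now state the main theorem, and prove it after discussing special cases.

**Theorem 6.2** *Let $J$ be countable, and let $x\in\mathcal P$ have finitely many randomizations in each period.*

*(a) The flow $x$ is an extreme point of $\mathcal P$ if and only if it is asymptotically basic.*

*(b) If Assumption 1 holds and $x$ is extreme, then the bases can be chosen so that, in addition, $B_N$ has defect at most $w_N(x)$ for every $N$.*

For finite state and action spaces, part (a) applies to every feasible flow. On Borel spaces the theorem does not address flows with infinitely many randomizations in one period. When Assumption 1 holds and the widths are finite, Theorem 4.1 shows that such flows are not extreme. This gives the following complete characterization.

**Corollary 6.3** *Let Assumption 1 hold, and let $x\in\mathcal P$ have $w_n(x)<\infty$ for all $n$. Then $x$ is extreme if and only if $M_n(x)<\infty$ for all $n$ and there are bases $B_N$ of horizon $N$ and defect at most $w_N(x)$ such that $\rho_e(B_N)\to0$ for every $e\in E$.*

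Suppose first that $J$ is finite and all constraints are declared global. The widths vanish, and an extreme point has $M=|E|\le K_\infty$. For large $N$, the row $(j,N)$ is simply $D^j[\cdot]$, and its margin tends to $t_j$. If the rows of the binding constraints have rank $M$, a fixed choice of $M$ independent ones gives bases of defect zero with residuals tending to zero. If their rank is smaller, $x$ is not extreme by Lemma 3.3. Corollary 6.3 is therefore, in this case, the rank test of [15]. In the finite discounted model it describes the same points as Corollary 6.3 of the report [14].

Next consider a per-period model with $S$ states. By Lemma 3.5, all but at most $S-1$ rows of each $B_N$ can be taken from distinct binding constraints, however large $N$ is. The number $S-1$ cannot be reduced: in the instance following Theorem 4.3, every basis has defect $S-1$.

**Proof of Theorem 6.2:** Let $W$ be the span of the coordinate functionals $f_e(\theta)=\theta_e$, $e\in E$. The rows span $W$, and the linear functionals on $W$ correspond to the vectors $\theta\in\mathbb R^E$. Use the margins as weights. By Lemmas 3.6 and 5.1, $x$ is extreme if and only if every $f_e$ is negligible. Row $e$ of $B^{-1}$ is the unique representation of $f_e$ supported on a basis $B$, and its cost is $\rho_e(B)$. Hence an asymptotically basic flow is extreme.

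Let $x$ be extreme. For the rest of part (a), it is enough to prove the following claim.

> For each finite $F\subset E$ and each $\delta>0$, every sufficiently large $N$ admits a basis of horizon $N$ with $\sum_{e\in F}\rho_e\le\delta$.

Indeed, choose $N_1<N_2<\cdots$ so that the claim holds with $F=E_k$ and $\delta=1/k$ for all $N\ge N_k$. Use the corresponding bases for $N_k\le N<N_{k+1}$, and arbitrary bases for $N<N_1$.

To prove the claim, apply Theorem 5.3 to the functionals $f_e$, $e\in F$. For large $N$, all the resulting independent rows have period at most $N$. They can be completed to a basis of horizon $N$ by rows of type (i). This proves (a).

For (b), let Assumption 1 hold. We first identify a subspace of rows that will be included in the basis. Let $Y$ be the space of finitely supported $\theta$ such that $D^j[\theta]=0$ for every binding dated $j$ and for all but finitely many dated $j$. By Lemma 3.3, the binding global constraints have no common nonzero zero in $Y$. So $r=\dim Y$ is finite. Moreover, there are a set $G$ of $r$ binding global constraints and a basis $(u^j)_{j\in G}$ of $Y$ such that

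$$D^{j'}[u^j]=\begin{cases}1,&j'=j,\\0,&j'\in G\setminus\{j\}.\end{cases} \tag{9}$$

Let $U_N$ be the span of the rows of the binding dated constraints with deadline at most $N$. Put $U=\bigcup_NU_N$ and

$$U_N^+=U_N+\operatorname{span}\{g_{(j,N)}\mid j\in G\}.$$

Let $Z_N\subset\mathbb R^{E_N}$ be the common kernel of $U_N^+$. Suppose that $\theta\in Z_N$ also has $D^j[\theta]=0$ whenever $N<\tau(j)<\infty$. Then $\theta\in Y$ by Assumption 1, and $\theta=0$ by (9). Hence

$$|E_N|-\dim U_N^+=\dim Z_N\le w_N . \tag{10}$$

The rows generating $U_N^+$ belong to distinct binding constraints. Call a basis of horizon $N$ *admissible* if it contains a maximal independent subset of these rows. Admissible bases exist for every $N$, and by (10) their defect is at most $w_N$. It remains to prove the claim above with admissible bases.

Fix a finite $F\subset E$ and $\delta>0$. The images of the $f_e$ in $W/U$ are negligible. Theorem 5.3, applied in this quotient, gives a finite set $T$ of rows, independent modulo $U$, that represents the $f_e$, $e\in F$, modulo $U$ with total cost at most $\delta$. Increase all weights on $T$ by a constant $\kappa>0$, small enough that the total cost is at most $2\delta$. Take $N$ so large that:

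- all rows in $T$ have period at most $N$;
- $F$ and the supports of all the $u^j$ lie in $E_N$;
- the chosen representations are valid modulo $U_N$.

The set $T$ is independent modulo $U_N$. Its dependencies modulo $U_N^+$ therefore form a space of dimension at most $r$. Apply Lemma 5.2 in $W/U_N^+$ at most $r$ times, with $\sigma=1/4$, $y^0=0$ and the increased weights. We obtain a set $T_N\subset T$, independent modulo $U_N^+$, and identities

$$f_e=\sum_{i\in T_N}y_i^{e,N}g_i+\sum_{j\in G}z_j^{e,N}g_{(j,N)}+v^{e,N},\qquad v^{e,N}\in U_N,\quad e\in F, \tag{11}$$

in which

$$\sum_{e\in F}\sum_{i\in T_N}(\varepsilon_i+\kappa)|y_i^{e,N}|\le2\cdot5^r\delta .$$

In particular, the coefficients $y_i^{e,N}$ are bounded uniformly in $N$. Evaluate (11) at $u^j$. Since $U_N$ vanishes on $Y$, equation (9) gives

$$z_j^{e,N}=u_e^j-\sum_{i\in T_N}y_i^{e,N}g_i(u^j).$$

As $T$ is a fixed finite set, these coefficients are also bounded uniformly in $N$. The margin of $g_{(j,N)}$ for $j\in G$ is $2\omega_N^j$, which tends to zero. So for large $N$, the middle terms of (11) have total cost at most $\delta$.

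Now take a maximal independent subset of the rows generating $U_N$. Add the rows $g_{(j,N)}$, $j\in G$, which are independent modulo $U_N$ by (9). Add $T_N$, and complete the set by rows of type (i). The result is an admissible basis $B$. The functional $v^{e,N}$ is a combination of rows of $B$ with margin zero. Thus (11) gives the representation of $f_e$ on $B$, and

$$\sum_{e\in F}\rho_e(B)\le(2\cdot5^r+1)\delta .$$

The number $r$ does not depend on $F$ or $\delta$. This proves the claim with admissible bases, and (b) follows. □

Unlike the criteria for finitely many constraints, Theorem 6.2 involves a limit and the sizes of the flows. The last example shows that the support and the binding constraints alone cannot decide extremality, even with two states and all constraints binding.

**Example 2** Take states $0$ and $1$, and start in state $0$. In state $0$, action $a\in\{0,1\}$ leads to state $a$. State $1$ has one action, which leads to state $0$. Put $z_n=x_n(0,1)$, which is also the probability of state $1$ in period $n+1$. In period $n+1$ impose the constraint

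$$z_{n+1}+\tfrac12z_n\le2^{-n-4}\Big(2+\frac1n+\frac1{n+1}\Big).$$

This is a per-period model. For $\lambda\in[-1,1]$, let $x^\lambda$ be the flow with

$$z_n=2^{-n-3}\Big(1+\frac1n+(-1)^n\lambda\Big).$$

All these flows have the same support, have one randomization in each period, and make every constraint binding. Since $x^\lambda$ is affine in $\lambda$, it is not extreme when $|\lambda|<1$.

Let $|\lambda|=1$ and $N\ge2$, and choose $m\in\{N-1,N\}$ with $(-1)^m\lambda=-1$. Let $B_N$ consist of the $N-1$ constraints with deadline at most $N$ and the row of the triple $(m,0,1)$. The numbers $\zeta_n=h_n(\theta)(0,1)$ are related to $\theta$ by an invertible triangular transformation that does not depend on $N$. In these coordinates the rows of $B_N$ are $\zeta_{n+1}+\zeta_n/2$ for $n<N$, and $\zeta_m$. So $B_N$ is a basis of defect one.

Only the last row has a positive margin, namely $z_m$. The corresponding column of $B_N^{-1}$ is given by $\zeta_n=(-1/2)^{n-m}$. For each fixed $e$ there is therefore a constant $C_e$ such that

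$$\rho_e(B_N)=C_e\,2^mz_m=\frac{C_e}{8m}\longrightarrow0 .$$

By Theorem 6.2, $x^1$ and $x^{-1}$ are extreme points.
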